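\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=0.8in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}^{d-1}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\noindent{\bf\large Moderate deviations for heavy-tailed random surfaces\\ and the Mumford--Shah functional}

\vskip 0.4cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}~~Let $X$ be a scale mixture of centered normal variables with a twice continuously differentiable density proportional to $p$. Let $\phi$ be the random surface on a box of side $n$ in $\ZZ^d$, $d\ge2$, in which the increment along each edge is weighted by $p$. (For $d=1$ this is the sequence of partial sums of independent copies of $X$.) Let $g$ be nondecreasing, unbounded and regularly varying with index $\rho\ge0$. We show that $\phi/\sqrt{ng(\log n)}$ satisfies a moderate deviation principle with speed $n^{d-1}g(\log n)$, for convergence in measure of extended real-valued functions, if and only if $-\log p(t)/g(\log t)$ has a limit $\lambda\in[0,\infty]$. For $0<\lambda<\infty$ the rate function is the anisotropic Mumford--Shah functional
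\[
\frac a2\int|\nabla u|^2+\frac{\lambda}{2^\rho}\int_{J_u}|\nu_u|_1\,d\HH ,
\]
where $a>0$ is an effective conductivity. We also find the upper and lower limits when $\lambda$ does not exist. In contrast with partial sums, no moment condition on $X$ is needed. All Student laws and all symmetric stable laws are covered.

\section{Introduction}

Let $S_n$ be the sum of $n$ independent copies of a centered random variable $X$ with variance $\sigma^2\in(0,\infty)$. For $\rho\ge0$, let $\mathcal V_\rho$ be the class of nondecreasing unbounded functions $g:[0,\infty)\to[0,\infty)$ that vary regularly with index $\rho$.

The classical moderate deviation principle (MDP) for $S_n$ has the rate function $x^2/(2\sigma^2)$; see Dembo and Zeitouni \cite{DZ}. Eichelsbacher and L\"owe \cite{EL} found the exact tail condition for it. For heavier tails one large summand competes with the Gaussian mechanism, as shown for semiexponential laws by Nagaev \cite{Na}; see also Brosset, Klein, Lagnoux and Petit \cite{BKLP}. Li, Miao and Qi \cite{LMQ} settled this competition on the scales $g(\log n)$, $g\in\mathcal V_\rho$. They proved that, for $x>0$,
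\begin{equation}\label{lmq}
\limsup_{n\to\infty}\frac{\log\PP\big(S_n>x\sqrt{ng(\log n)}\big)}{g(\log n)}
=-\Big(\frac{x^2}{2\sigma^2}\wedge\frac{\overline\lambda_1}{2^\rho}\Big),
\qquad
\overline\lambda_1=-\limsup_{t\to\infty}\frac{\log(t^2\PP(X>t))}{g(\log t)},
\end{equation}
and that the same holds with lower limits. They also proved that the exponent for $|S_n|$ is zero whenever $\EE X^2=\infty$.

The minimum in \eqref{lmq} has a variational meaning. It is the least value of
\[
\frac1{2\sigma^2}\int_0^1u'(t)^2\,dt+\frac{\overline\lambda_1}{2^\rho}\,\#\{\text{jumps of }u\}
\]
over paths from $0$ to $x$. This is the one-dimensional form of the image segmentation functional of Mumford and Shah \cite{MS}, which is also the scalar form of Griffith's energy of brittle fracture \cite{FM}. Those functionals are of interest mainly in dimension two and higher. We therefore ask whether \eqref{lmq} is the case $d=1$ of a theorem valid in every dimension.

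The $d$-dimensional counterpart of the partial sums is the random surface, or gradient field. Let $\Lambda_n=\{0,\dots,n-1\}^d$ and let $E_n$ be its set of nearest-neighbour edges. The edge $e=(x,i)$ joins $x$ to $x+\ee_i$, and $\nabla_e\phi=\phi(x+\ee_i)-\phi(x)$. If $X$ has a density proportional to $p=e^{-V}$, the surface $\phi:\Lambda_n\to\RR$ has the law
\begin{equation}\label{model}
\PP(d\phi)=\frac1{Z_{\Lambda_n}}\prod_{e\in E_n}p(\nabla_e\phi)\prod_{x\ne0}d\phi(x),\qquad\phi(0)=0 .
\end{equation}
For $d=1$ this is the law of $(S_k)_{k<n}$. For $d\ge2$ the increments are dependent, since they add up to zero around every cycle. We assume throughout that $X$ is a normal scale mixture:
\begin{equation}\label{mix}
p(t)=\int_{(0,\infty)}e^{-\kappa t^2/2}\,\Pi(d\kappa),\qquad\int(\kappa^{-1/2}+\kappa)\,\Pi(d\kappa)<\infty ,
\end{equation}
where $\Pi$ is a probability measure. The integral condition says only that $p$ is integrable and of class $C^2$.

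Large deviations of random surfaces at height $n$ were obtained by Deuschel, Giacomin and Ioffe \cite{DGI} for uniformly convex $V$, and by Koteck\'y and Luckhaus \cite{KL} for non-convex potentials of superlinear growth. In these results profiles with jumps have infinite rate. For mixtures \eqref{mix}, Biskup and Koteck\'y \cite{BK} showed that phases can coexist, and Biskup and Spohn \cite{BS} proved a central limit theorem when $\Pi$ has compact support in $(0,\infty)$. Further results on fluctuations for non-convex potentials are due to Brydges and Spencer \cite{BrS}, Ye \cite{Ye}, and Buchholz, Cotar and Schweiger \cite{BCS}. Buchholz \cite{Bu} developed correlation inequalities for the mixing variables. Sellke \cite{Se} used such inequalities to prove localization, also for potentials of logarithmic growth.

On the variational side, Chambolle \cite{Ch} obtained the Mumford--Shah functional as a $\Gamma$-limit of lattice energies. Morini and Negri \cite{MN} did so for the Perona--Malik potential $\log(1+t^2)$, and Braides and Piatnitski \cite{BP} treated randomly placed defects. These results concern minimal energies, that is, zero temperature. At low positive temperature, cracks in a one-dimensional chain were studied by Jansen, K\"onig, Schmidt and Theil \cite{JKST}.

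We prove that, under \eqref{mix}, the answer to our question is positive. The height scale is $\sqrt{ng(\log n)}$ in every dimension, and the Mumford--Shah functional is the rate function. Two things change when $d\ge2$. The constant $1/\sigma^2$ is replaced by an effective conductivity, which differs from the zero-temperature coefficient unless $X$ is normal. This conductivity is positive even if $X$ has no finite moment of any positive order, so the variance condition, necessary for $d=1$, disappears.

Section 2 contains the results and Section 3 the lemmas. Theorem 2.1 is proved in Section 4, and Theorems 2.2 and 2.3 in Section 5. There are two main difficulties. The thermal energy has order $n^d$, far above the speed, and Lemma \ref{moreau} removes it by a spectral regularization. The entropy of the weak edges and the interaction between them can both be as large as the cost of a crack, and Lemma \ref{crack} shows that both are negligible for the edges that produce a macroscopic jump.

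\section{Statement of the main results}

Let $Q=(0,1)^d$, and let $\XX$ be the space of measurable functions $u:Q\to[-\infty,\infty]$, modulo null sets, with the metric $\int_Q|\arctan u-\arctan v|$. Write $u^{[M]}=(u\wedge M)\vee(-M)$. We use the space $SBV(Q)$ of special functions of bounded variation \cite{AFP}. For $u\in SBV(Q)$, let $\nabla u$ be the approximate gradient, $J_u$ the jump set and $\nu_u$ its unit normal. Put
\[
\Sigma(u)=\int_{J_u}|\nu_u|_1\,d\HH,\qquad|\nu|_1=|\nu_1|+\dots+|\nu_d| .
\]

We next define the constant $a$. For a finite connected graph $G$ with conductances $\kappa_e>0$, let $T_G(\kappa)$ be the sum, over the spanning trees of $G$, of the products of their conductances. Define the probability measure
\[
\mu_G(d\kappa)\propto T_G(\kappa)^{-1/2}\prod_e\Pi(d\kappa_e).
\]
As a box $\Lambda$ increases to $\ZZ^d$, $\mu_\Lambda$ converges to a stationary measure $\mu$ (Lemma \ref{mono}). Let $\mathcal L$ be the set of bounded continuous functions of finitely many conductances. Write $(\tau_x\kappa)_{(y,i)}=\kappa_{(x+y,i)}$, $\kappa_i=\kappa_{(0,i)}$ and $D_if=f\circ\tau_{\ee_i}-f$. The effective conductivity of $\mu$ is
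\begin{equation}\label{defa}
a=\inf_{f\in\mathcal L}\EE_\mu\sum_{i=1}^d\kappa_i(\delta_{i1}+D_if)^2 .
\end{equation}
It depends only on $p$ and $d$. For $c\in(0,\infty]$ and bounded $u\in SBV(Q)$, put
\begin{equation}\label{defI}
I_c(u)=\frac a2\int_Q|\nabla u|^2+c\,\Sigma(u),
\end{equation}
with $\infty\cdot0=0$. Put $I_c(u)=\infty$ for the other bounded $u$, and $I_c(u)=\sup_MI_c(u^{[M]})$ for general $u\in\XX$. Let $I_0\equiv0$.

Finally, for $g\in\mathcal V_\rho$ write
\[
h_n=g(\log n),\qquad b_n=\sqrt{nh_n},\qquad s_n=n^{d-1}h_n,\qquad u_n(y)=\phi(\lfloor ny\rfloor)/b_n\quad(y\in Q),
\]
\[
\overline\lambda=-\limsup_{t\to\infty}\frac{\log p(t)}{g(\log t)},\qquad
\underline\lambda=-\liminf_{t\to\infty}\frac{\log p(t)}{g(\log t)} .
\]
Thus $0\le\overline\lambda\le\underline\lambda\le\infty$.

\begin{theorem}\label{main}
Let $d\ge2$, let $p$ satisfy \eqref{mix}, and let $g\in\mathcal V_\rho$. Then $0<a<\infty$, and $I_c$ has compact sublevel sets for every $c\in(0,\infty]$. For every Borel set $\mathbf A\subseteq\XX$,
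\begin{align}
-\inf_{\mathbf A^\circ}I_{\overline\lambda/2^\rho}&\le\limsup_{n\to\infty}\frac{\log\PP(u_n\in\mathbf A)}{n^{d-1}g(\log n)}\le-\inf_{\overline{\mathbf A}}I_{\overline\lambda/2^\rho},\label{sup}\\
-\inf_{\mathbf A^\circ}I_{\underline\lambda/2^\rho}&\le\liminf_{n\to\infty}\frac{\log\PP(u_n\in\mathbf A)}{n^{d-1}g(\log n)}\le-\inf_{\overline{\mathbf A}}I_{\underline\lambda/2^\rho}.\label{inf}
\end{align}
Hence $u_n$ satisfies an MDP in $\XX$ with speed $s_n$ if and only if $\overline\lambda=\underline\lambda$, and the rate function is then $I_{\overline\lambda/2^\rho}$. In particular, the MDP holds with the Gaussian rate function $I_\infty$ if and only if $\overline\lambda=\infty$.
\end{theorem}

\begin{remark}
(i) We have $1/\EE X^2\le a\le V''(0)$, and the second inequality is strict unless $X$ is normal (Lemma \ref{dual}). The value $V''(0)$ is what minimization of the energy would give. No uniqueness of the infinite-volume state is assumed.

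(ii) Let $g(t)=t$. For the Student, or Perona--Malik, weight $p(t)=(1+t^2)^{-s}$, the rate function is $I_s$ for every $s>1/2$. For a symmetric $\alpha$-stable law with $0<\alpha<2$, it is $I_{(1+\alpha)/2}$. By comparison, for $d=1$ formula \eqref{lmq} requires $s>3/2$ and gives the jump cost $s-3/2$.

(iii) Since $p$ is integrable and decreasing on $[0,\infty)$, we have $tp(t)\to0$. So if $g(t)=o(t)$, then $\overline\lambda=\infty$ and the Gaussian MDP holds for every $p$ satisfying \eqref{mix}. This includes the scale $\sqrt{n\log\log n}$.
\end{remark}

\begin{remark}
Suppose $\overline\lambda=\underline\lambda=2^\rho c\in(0,\infty)$, and let $f:Q\to[-1,1]$ be measurable. Reweight \eqref{model} by $\exp(-s_n\int_Q|u_n^{[1]}-f|^2)$. The integral is a bounded continuous function on $\XX$. By Varadhan's lemma, $u_n^{[1]}$ then concentrates in $L^2$ on the set of minimizers of the segmentation functional $I_c(u)+\int_Q|u-f|^2$.
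\end{remark}

The next theorem is the direct analogue of \eqref{lmq}. For $x>0$ and $0<\delta<1/2$, let $\mathbf A_\delta(x)$ be the set of $u\in\XX$ such that $u\le0$ on at least a proportion $1-\delta$ of the slab $\{y_1<\delta\}$, and $u\ge x$ on at least a proportion $1-\delta$ of the slab $\{y_1>1-\delta\}$.

\begin{theorem}\label{stretch}
Under the assumptions of Theorem \ref{main}, for all $x>0$,
\begin{align*}
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac{\log\PP(u_n\in\mathbf A_\delta(x))}{n^{d-1}g(\log n)}&=-\Big(\frac{ax^2}2\wedge\frac{\overline\lambda}{2^\rho}\Big),\\
\lim_{\delta\downarrow0}\liminf_{n\to\infty}\frac{\log\PP(u_n\in\mathbf A_\delta(x))}{n^{d-1}g(\log n)}&=-\Big(\frac{ax^2}2\wedge\frac{\underline\lambda}{2^\rho}\Big).
\end{align*}
\end{theorem}

The constant $a$ was defined with free boundary conditions. The last theorem shows that the same constant governs the surface clamped at the boundary, whether or not phases coexist. Let $\PP^0$ be the law of the surface that vanishes off $\Lambda_n$ and has density proportional to $\prod p(\nabla_e\phi)$, the product being over all edges that meet $\Lambda_n$. Let $I_c^0(u)$ be the functional $I_c$ on the cube $(-1,2)^d$, evaluated at the extension of $u$ by zero.

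\begin{theorem}\label{clamp}
Under the assumptions of Theorem \ref{main}, suppose that $0<\overline\lambda\le\underline\lambda<\infty$. Then \eqref{sup} and \eqref{inf} hold with $\PP^0$ and $I_c^0$ in place of $\PP$ and $I_c$.
\end{theorem}

\section{Preliminary lemmas}

The letter $C$ denotes constants that do not depend on $n$. We use the following form of Ambrosio's compactness and lower semicontinuity theorems \cite[Theorems 4.7, 4.8 and 5.22]{AFP}.

\begin{lemma}\label{amb}
Let $w_k\in SBV(Q)$ be uniformly bounded, with $\nabla w_k$ uniformly integrable and $\sup_k\Sigma(w_k)<\infty$. Then a subsequence converges in $L^1$ to some $w\in SBV(Q)$. Along it, $\nabla w_k\to\nabla w$ weakly in $L^1$ and, for every open $U\subseteq Q$,
\[
\int_{J_w\cap U}|\nu_w|_1\,d\HH\le\liminf_k\int_{J_{w_k}\cap U}|\nu_{w_k}|_1\,d\HH .
\]
\end{lemma}

A sequence converges in $\XX$ if its truncations at all integer levels converge in $L^1$. So Lemma \ref{amb} and a diagonal argument give the compactness assertion of Theorem \ref{main}, once we know that $a>0$.

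We use the representation of \cite{BK,BS}. Let $G$ be a finite connected graph, possibly with loops and multiple edges, and fix $\phi=0$ at one vertex. Put $Z_G=\int\prod_ep(\nabla_e\phi)\,d\phi$ and $\En_\kappa(\phi)=\frac12\sum_e\kappa_e(\nabla_e\phi)^2$. Give $(\kappa,\phi)$ the joint law
\[
Z_G^{-1}e^{-\En_\kappa(\phi)}\,d\phi\prod_e\Pi(d\kappa_e).
\]
For $G=\Lambda_n$ the law of $\phi$ is \eqref{model}. By the matrix-tree theorem the law of $\kappa$ is $\mu_G$. Given $\kappa$, the field $\phi$ is centered Gaussian, and the variance of $\phi(x)-\phi(y)$ is the effective resistance between $x$ and $y$. For a single edge, $\mu_G$ is the law $\Pi_0(d\kappa)\propto\kappa^{-1/2}\Pi(d\kappa)$.

The function $t\mapsto V(\sqrt t)$ is increasing and concave and vanishes at $0$. Hence, for any random variable $\xi$ and any $k\ge1$,
\begin{equation}\label{V}
\EE V(\xi)\le V\big(\sqrt{\EE\xi^2}\big),\qquad V(kt)\le k^2V(t),\qquad V(s+t)\le V(2s)+V(2t).
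\end{equation}
From \eqref{mix} and the boundedness of $tp(t)$ we also get
\begin{equation}\label{small}
\Pi\big((0,1/t]\big)\le e^{1/2}p(\sqrt t)\le Ct^{-1/2},\qquad t>0 .
\end{equation}

Let $\preceq$ denote stochastic order. The next lemma is of the same kind as the comparison results in \cite{Bu,Se}.

\begin{lemma}\label{mono}
{\rm(i)} Suppose that the connected subgraphs $H_1,\dots,H_k$ partition the edges of $G$, and that $G'$ is obtained from $G$ by identifying vertices. Then $\bigotimes_j\mu_{H_j}\preceq\mu_G\preceq\mu_{G'}$. In particular, $\bigotimes_e\Pi_0\preceq\mu_G\preceq\bigotimes_e\Pi$.

{\rm(ii)} Along all sequences of boxes that eventually contain every finite set, $\mu_\Lambda$ converges weakly to the same measure $\mu$. It is invariant under the symmetries of $\ZZ^d$ and ergodic under each $\tau_{\ee_i}$.
\end{lemma}

\begin{proof}
(i) Each of the three measures has a density $f$ with respect to $\bigotimes_e\Pi$, and
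\[
\frac{\partial\log f}{\partial\kappa_e}=-\frac1{2(\kappa_e+C_e)} .
\]
Here $C_e\in[0,\infty]$ is the effective conductance between the endpoints of $e$ in the relevant graph with $e$ deleted. Let $f_1,f_2$ be two consecutive densities in the asserted chain. By Rayleigh's monotonicity principle, $\partial_e\log f_1(\kappa)\le\partial_e\log f_2(\kappa')$ whenever $\kappa\le\kappa'$. Now take arbitrary $\kappa,\kappa'$, and integrate along the segment from $\kappa\wedge\kappa'$ to $\kappa$ and along the parallel segment from $\kappa'$ to $\kappa\vee\kappa'$. This gives
\[
f_2(\kappa\vee\kappa')f_1(\kappa\wedge\kappa')\ge f_2(\kappa')f_1(\kappa).
\]
By the Holley--Preston theorem \cite{Pr}, this inequality between densities with respect to a product measure implies stochastic domination.

(ii) Let $f\in\mathcal L$ be nonnegative and decreasing. By (i), $\mu_\Lambda(f)$ decreases as $\Lambda$ grows, and the marginals are tight in $(0,\infty)$. This gives the convergence and the invariance. If $\Lambda$ contains the edges on which $f$ depends and $|x|$ is large, (i) gives $\mu(f\cdot f\circ\tau_x)\le\mu_\Lambda(f)^2$. So $\limsup_{|x|\to\infty}\mathrm{Cov}_\mu(f,f\circ\tau_x)\le0$, and the averages of $f$ along an axis converge to $\mu(f)$ in $L^2$. Such functions span a dense subspace of $L^2(\mu)$, which proves ergodicity.
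\end{proof}

\begin{lemma}\label{remove}
Let $A$ be a set of edges of $G$. Suppose that the endpoints of each $e\in A$ are joined in $G\setminus A$ by a path of length at most $R$, where $R\ge1$. Then $Z_{G\setminus A}\le e^{CR|A|}Z_G$, with $C$ depending only on $p$. Consequently the law of $(\kappa_e)_{e\in A}$ under $\mu_G$ has density at most $e^{CR|A|}$ with respect to $\Pi^{\otimes A}$.
\end{lemma}

\begin{proof}
The ratio $Z_G/Z_{G\setminus A}$ is the mean of $\exp(-\sum_{e\in A}V(\nabla_e\phi))$ for the field on $G\setminus A$. Choose $\kappa_0>0$ with $\Pi_0([\kappa_0,\infty))\ge1/2$. By Lemma \ref{mono}, with probability at least $2^{-R|A|}$ all conductances on the given paths are at least $\kappa_0$. For such $\kappa$, each $\nabla_e\phi$ with $e\in A$ has conditional variance at most $R/\kappa_0$. By Jensen's inequality and \eqref{V}, the conditional mean of the exponential is then at least $\exp(-R|A|V(\kappa_0^{-1/2}))$. This proves the first claim. The density in the second claim is at most $Z_{G\setminus A}/Z_G$, because $e^{-\kappa_e(\nabla_e\phi)^2/2}\le1$.
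\end{proof}

The resistance $1/\kappa_e$ need not be integrable. However, the endpoints of an edge $e$ of $\ZZ^d$ are joined by $2d-1\ge3$ edge-disjoint short paths: $e$ itself, and the detours of length three around the unit squares containing $e$. Let $\hat\kappa_e$ be the maximum, over these paths, of the smallest conductance on the path. Put $r_e=1/\hat\kappa_e$.

Fix two detours for each $e$. A \emph{triple} of $e$ consists of $e$ and one edge from each of these detours. Deleting three edges does not disconnect $\ZZ^d$. So there is an integer $R_0\ge2$ such that the endpoints of each edge of a triple of $e$ are joined by a path that avoids the triple and stays within distance $R_0$ of $e$. Let $\Lambda_n^\circ=\{R_0,\dots,n-1-R_0\}^d$, with edge set $E_n^\circ$. The Cauchy--Schwarz inequality along the best path gives, for every $\psi$,
\begin{equation}\label{coer}
\sum_{e\in E_n^\circ}\hat\kappa_e(\nabla_e\psi)^2\le C_1\sum_{e\in E_n}\kappa_e(\nabla_e\psi)^2,\qquad C_1=C_1(d).
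\end{equation}
Split $E_n^\circ$ into a bounded number of \emph{classes} so that edges in one class are at distance more than $2R_0$ from each other.

\begin{lemma}\label{res}
Let $\mathcal C$ be a class, and let $\Phi:[0,\infty)\to[1,\infty)$ be nondecreasing and right-continuous with $\Phi(0)=1$. Then
\begin{equation}\label{prod}
\EE\prod_{e\in\mathcal C}\Phi(r_e)\le\exp\Big(Cn^d\int p(\sqrt t)^3\,d\Phi(t)\Big).
\end{equation}
Moreover, for $e\in E_n^\circ$, $e'\in E_n$ and $x,y\in\Lambda_n^\circ$,
\begin{equation}\label{mom}
\EE r_e\le C,\qquad\EE V(\nabla_{e'}\phi)\le C,\qquad\EE(\phi(x)-\phi(y))^2\le C\log n .
\end{equation}
\end{lemma}

\begin{proof}
If $r_e\ge t$, then all three conductances in one of the nine triples of $e$ are at most $1/t$. For $A\subseteq\mathcal C$, apply Lemma \ref{remove} to a union of triples, one for each $e\in A$. With \eqref{small} this gives
\[
\PP(r_e\ge t_e\text{ for all }e\in A)\le\prod_{e\in A}Cp(\sqrt{t_e})^3 .
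\]
Integration against $\prod d\Phi(t_e)$ bounds $\EE\prod_{e\in A}(\Phi(r_e)-1)$, and summation over $A$ gives \eqref{prod}. The case $|A|=1$ gives $\PP(r_e\ge t)\le Ct^{-3/2}$, so $\EE r_e\le C$.

Every $e'\in E_n$ lies on a unit square of $\Lambda_n$. So $\EE e^{V(\nabla_{e'}\phi)}=Z_{\Lambda_n\setminus\{e'\}}/Z_{\Lambda_n}\le C$ by Lemma \ref{remove}.

Finally, there is a deterministic unit flow $j$ from $x$ to $y$ in $\Lambda_n^\circ$ with $\sum j_e^2\le C\log n$ \cite[Chapter 2]{LP}. By \eqref{coer}, $(\psi(x)-\psi(y))^2\le2C_1\En_\kappa(\psi)\sum j_e^2r_e$ for all $\psi$. Hence the effective resistance between $x$ and $y$ is at most $C_1\sum j_e^2r_e$, and we take expectations.
\end{proof}

The next lemma is a version of the duality between potential and solenoidal fields in homogenization \cite{JKO}. We prove it because our conductances are degenerate. Put $D_l^*f=f\circ\tau_{-\ee_l}-f$.

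\begin{lemma}\label{dual}
We have $a>0$ and $1/\EE X^2\le a\le V''(0)$, the last inequality being strict unless $X$ is normal. Let $\delta>0$ and $\omega=\kappa+\delta\hat\kappa$. There are functions $f^k$ and $F^k_{il}=-F^k_{li}$ in $\mathcal L$, $1\le i,k,l\le d$, such that for all $z\in\RR^d$,
\begin{align}
\EE_\mu\sum_i\kappa_i\Big(z_i+\sum_kz_kD_if^k\Big)^2&\le(a+\delta)|z|^2,\label{primal}\\
\EE_\mu\sum_i\omega_i^{-1}\Big(z_i+\sum_{k,l}z_kD_l^*F^k_{il}\Big)^2&\le(a^{-1}+\delta)|z|^2.\label{flux}
\end{align}
\end{lemma}

\begin{proof}
By Lemmas \ref{mono} and \ref{res}, $\kappa_i$, $\hat\kappa_i$ and $1/\hat\kappa_i$ are $\mu$-integrable. For $f\in\mathcal L$, the Cauchy--Schwarz inequality and the stationary form of \eqref{coer} give
\[
1=\big(\EE_\mu(1+D_1f)\big)^2\le C_1\,\EE_\mu\hat\kappa_1^{-1}\;\EE_\mu\sum_i\kappa_i(\delta_{i1}+D_if)^2 .
\]
So $a>0$. In the same way $a\ge1/\EE_\mu\kappa_1^{-1}\ge1/\int\kappa^{-1}d\Pi_0=1/\EE X^2$. Taking $f=0$ gives $a\le\EE_\mu\kappa_1\le\int\kappa\,d\Pi=V''(0)$.

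For strictness, note that under $\mu_\Lambda$ the conditional law of $\kappa_e$ is proportional to $(\kappa+C_e)^{-1/2}\Pi(d\kappa)$. Its mean increases with $C_e$, and for finite $C_e$ it is less than $\int\kappa\,d\Pi$ unless $\Pi$ is a point mass. Also $C_e$ is stochastically smaller than a sum of $2d-1$ independent variables of law $\Pi$, uniformly in $\Lambda$.

The infimum over $f$ of $\EE_\mu\sum_i\kappa_i(z_i+D_if)^2$ is the squared distance from $z$ to a subspace of a Hilbert space. It is therefore a quadratic form in $z$, and it equals $a|z|^2$ by lattice symmetry. Approximating the projections of $\ee_1,\dots,\ee_d$ gives \eqref{primal}.

Now use the inner product $\EE_\mu\sum_i\omega_i^{-1}j_ij_i'$ and the subspace of fields $(\sum_lD_l^*F_{il})_i$, with $F$ antisymmetric and $F_{il}\in\mathcal L$. The squared distance from $z$ to this subspace is $\beta|z|^2$ for some $\beta\ge0$. To get \eqref{flux} it suffices to show $\beta\le1/a$.

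Let $j$ be the component of $\ee_1$ orthogonal to the subspace, and put $\xi_i=j_i/\omega_i$. Then $\xi\in L^1(\mu)$, and orthogonality gives
\[
D_l\xi_i=D_i\xi_l,\qquad\EE_\mu\xi=\beta\ee_1,\qquad\EE_\mu\sum_i\omega_i\xi_i^2=\beta .
\]
So there is a random function $\chi$ on $\ZZ^d$ with $\chi(0)=0$ and $\nabla_{(x,i)}\chi=\xi_i\circ\tau_x-\beta\delta_{i1}$. The mean ergodic theorem along the axes gives $\max_{y\in\Lambda_L}\EE_\mu|\chi(y)|=o(L)$. For $\eta>0$ define the bounded function $f_L=L^{-d}\sum_{y\in\Lambda_L}(-\chi(y))^{[\eta L]}$. Then
\[
f_L\circ\tau_{\ee_i}=L^{-d}\sum_{y\in\Lambda_L+\ee_i}(\chi(\ee_i)-\chi(y))^{[\eta L]} .
\]
Replacing $\Lambda_L+\ee_i$ by $\Lambda_L$ changes this by at most $2\eta$. Hence $|D_if_L-t_{L,i}\chi(\ee_i)|\le2\eta$, where $0\le t_{L,i}\le1$ and $t_{L,i}\to1$ in probability as $L\to\infty$. Each $f_L$ is a limit in probability of uniformly bounded elements of $\mathcal L$. Letting $L\to\infty$ and then $\eta\to0$, we obtain by dominated convergence
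\[
a\beta^2\le\EE_\mu\sum_i\kappa_i\xi_i^2\le\beta .\qedhere
\]
\end{proof}

The remaining three lemmas serve the upper bound. Fix $\theta\in(4/5,1)$ and $c\in(0,\infty)$, and let $n$ tend to infinity along a sequence on which
\begin{equation}\label{hyp}
v_n:=V(n^{\theta/2})\ge ch_n .
\end{equation}
Since $tp(t)\to0$, we also have $v_n\ge\frac25\log n$ for large $n$. Note that $s_n=n^{d-1+o(1)}$. Define the sets of \emph{weak} and of \emph{bad} edges by
\[
W=\{e\in E_n:\kappa_e\le n^{-\theta}\},\qquad B=\{e\in E_n^\circ:r_e\ge n^\theta\}\cup(E_n\setminus E_n^\circ).
\]
Then $B\cap E_n^\circ\subseteq W$. Call a sequence of events \emph{negligible} if $s_n^{-1}$ times the logarithm of its probability tends to $-\infty$.

\begin{lemma}\label{typ}
{\rm(i)} $\lim_{M\to\infty}\limsup_ns_n^{-1}\log\PP(|B|>Mn^{d-1})=-\infty$.

{\rm(ii)} There is $C_2$ such that, for each $K\ge1$, the failure of
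\begin{equation}\label{ui}
n^{-d}\sum_{e\notin B}(r_e-K)^+\le C_2K^{-1/2}
\end{equation}
is negligible.

{\rm(iii)} One can couple $\kappa$ with conductances $\kappa'\le\kappa$ so that, for all $\zeta\in C_c(Q)$, $f\in\mathcal L$ and $\eta>0$, the failure of
\begin{equation}\label{lln}
\Big|n^{-d}\sum_x\zeta(x/n)f(\tau_x\kappa')-\EE_\mu f\int_Q\zeta\Big|\le\eta
\end{equation}
is negligible.
\end{lemma}

\begin{proof}
For (i), take $\Phi(t)=\exp(\frac12v_n\mathbf 1\{t\ge n^\theta\})$ in \eqref{prod}. The integral is at most $e^{-5v_n/2}\le1/n$. So $\EE\exp(\frac12v_n|B\cap\mathcal C|)\le e^{Cn^{d-1}}$ for each class. Now use Markov's inequality, \eqref{hyp} and $|E_n\setminus E_n^\circ|\le Cn^{d-1}$.

For (ii), take $\Phi(t)=\exp(n^{-\theta}(t\wedge n^\theta-K)^+)$. By \eqref{small} the integral is at most $Cn^{-\theta}K^{-1/2}$. So for large $C_2$, \eqref{ui} fails with probability at most $C\exp(-K^{-1/2}n^{d-\theta})$.

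For (iii), cover all but $o(n^d)$ sites of $\Lambda_n$ by disjoint cubes $D\subseteq\Lambda_n$ of side $L=\lceil\log n\rceil$. Let $\kappa'$ have law $\mu_D$ on each cube and $\Pi_0$ on each remaining edge, all independent. Lemma \ref{mono}(i) and Strassen's theorem give the coupling. By Lemma \ref{mono}(ii), the mean of the average in \eqref{lln} converges to $\EE_\mu f\int\zeta$. The bounded differences inequality then bounds the probability of failure by $2\exp(-\eta^2n^d/(CL^d))$.
\end{proof}

Put $m=n^{-2+(1-\theta)/2}$, and define the Moreau envelope of the energy:
\[
\mathcal M=\min_{\psi:\,\psi(0)=0}\Big\{\En_\kappa(\psi)+\frac m2\sum_{x\in\Lambda_n}(\psi(x)-\phi(x))^2\Big\}.
\]

\begin{lemma}\label{moreau}
For $0<t<1$, $\ \EE(e^{t\mathcal M}\mid\kappa)\le\exp\big(C(|B|+n^{d-1})/(1-t)\big)$.
\end{lemma}

\begin{proof}
Let $\alpha_1\le\alpha_2\le\cdots$ be the eigenvalues of the form $2\En_\kappa$ on $\{\psi(0)=0\}$. Diagonalizing, we find $\mathcal M=\frac12\sum_k\frac m{\alpha_k+m}\gamma_k^2$, where the $\gamma_k$ are independent standard normal variables given $\kappa$. Hence
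\[
\log\EE(e^{t\mathcal M}\mid\kappa)\le\frac1{2(1-t)}\sum_k\frac m{\alpha_k+m}.
\]
By \eqref{coer}, $2\En_\kappa(\psi)\ge C_1^{-1}n^{-\theta}\sum_{e\notin B}(\nabla_e\psi)^2$. The last form differs from $\sum_{e\in E_n}(\nabla_e\psi)^2$ by a form of rank at most $|B|$. On $\RR^{\Lambda_n}$ the full form has the eigenvalues $\sum_i4\sin^2(\pi k_i/2n)\ge4|k|^2/n^2$, $k\in\Lambda_n$. The min--max principle therefore gives
\[
\sum_k\frac m{\alpha_k+m}\le|B|+1+Cmn^\theta\sum_{k\in\Lambda_n\setminus\{0\}}\frac{n^2}{|k|^2}\le|B|+1+Cmn^{d+\theta}\log n .
\]
The last term is $o(n^{d-1})$.
\end{proof}

Let $\ell=\lceil\log\log n\rceil$. For $w:\Lambda_n\to\RR$ put $\Gamma(w)=\{e\in E_n:\nabla_ew\ne0\}$. Call $A\subseteq E_n$ a \emph{cut} if $A=\Gamma(w)$ for some $w$ and every component of the graph $(\Lambda_n,E_n\setminus A)$ has at least $\ell$ vertices. The empty set is a cut. Define
\[
Y=\max_{A\text{ a cut}}\big(|A\cap W|-\ell^{-1/4}|A|\big)\ge0 .
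\]

\begin{lemma}\label{crack}
For all large $n$ and all $y>0$, $\ \PP(Y\ge y)\le e^{-v_ny}$.
\end{lemma}

\begin{proof}
Partition $\Lambda_n$ into boxes $D$ with sides between $\ell$ and $2\ell$, and assign the edge $(x,i)$ to the box containing $x$. Let $D^+$ be the box of all points of $\Lambda_n$ within sup-distance $\ell$ of $D$. The boxes $D^+$ have bounded overlap.

Let $A$ be a cut with $k$ edges. Delete $A$ from $D^+$, and call a resulting component \emph{large} if it has at least $\ell$ vertices. Let $k_D$ be the number of large components. An endpoint of an edge assigned to $D$ belongs to a set of $\ell$ vertices connected by edges outside $A$, and this set lies in $D^+$. So every such endpoint is in a large component.

All but at most one of the large components contain at most half of $D^+$. By the relative isoperimetric inequality in a box of bounded aspect ratio, each of these has at least $\ell^{(d-1)/d}/C\ge\sqrt\ell/C$ boundary edges in $D^+$. These edges belong to $A$. Therefore
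\begin{equation}\label{few}
\sum_D(k_D-1)\le Ck/\sqrt\ell .
\end{equation}

This has two consequences. First, a box to which an edge of $A$ is assigned has $k_D\ge2$, so there are at most $Ck/\sqrt\ell$ such boxes. Choosing the boxes and then the edges in them, we see that the number of cuts with $k$ edges is at most
\begin{equation}\label{count}
\exp\big(Ck(\ell^{-1/2}\log n+\ell^d)\big).
\end{equation}
Second, for each $D$ form the multigraph whose vertices are the large components and whose edges are the edges of $A$ assigned to $D$. Choose a maximal forest in it, and let $A_0\subseteq A$ be the union of these forests. By \eqref{few}, $|A_0|\le Ck/\sqrt\ell$. The endpoints of each edge of $A$ are joined inside the corresponding $D^+$ by a path that avoids $A\setminus A_0$. So Lemma \ref{remove} applies, with $R=C\ell^d$, to every $A'\subseteq A\setminus A_0$. With \eqref{small} it gives
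\[
\PP(A'\subseteq W)\le\exp(C\ell^dk-v_n|A'|).
\]

If $Y\ge y$, then for some nonempty cut $A$, one of the at most $2^k$ sets $A'$ lies in $W$ and has at least $y+(\ell^{-1/4}-C\ell^{-1/2})k$ elements. By \eqref{count},
\[
\PP(Y\ge y)\le e^{-v_ny}\sum_{k\ge1}\exp\Big(k\big[C\ell^d+C\ell^{-1/2}(\log n+v_n)-\ell^{-1/4}v_n\big]\Big).
\]
The expression in square brackets tends to $-\infty$, because $v_n\ge\frac25\log n$.
\end{proof}

\section{Proof of Theorem 2.1}

We prove a lower and an upper bound along suitable sequences of values of $n$, and then choose the sequences. A function $w$ on $\Lambda_n$ is identified with the step function $w(\lfloor n\,\cdot\rfloor)$ on $Q$.

\medskip
\noindent{\bf The lower bound.}~~Let $c\in[0,\infty]$, and let $n\to\infty$ along a sequence on which
\begin{equation}\label{hyplow}
\limsup_nV(b_n\log n)/h_n\le c .
\end{equation}
We claim that, for every open $O\subseteq\XX$ and every $u\in O$,
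\begin{equation}\label{low}
\liminf_ns_n^{-1}\log\PP(u_n\in O)\ge-I_c(u).
\end{equation}

We may assume $I_c(u)<\infty$. We may also assume that $u$ is a bounded $SBV$ function with $\nabla u\in L^2$ and $\Sigma(u)<\infty$, which vanishes near the origin and satisfies \eqref{defI}. For $c=0$, approximate $u$ by step functions on dyadic cubes. For $c>0$, truncate $u$ and multiply it by cutoff functions that vanish near the origin, tend to $1$, and have gradients tending to $0$ in $L^2$. Such cutoffs exist because $d\ge2$.

We discretize $u$ with a random shift, an averaging device familiar from finite-difference approximations \cite{Go}. For $y\in(0,1)^d$ put $w^y(x)=u((x+y)/n)$. Let $A^y$ be the set of edges $(x,i)\in E_n$ for which the segment from $(x+y)/n$ to $(x+y+\ee_i)/n$ meets $J_u$. We recall the slicing theorem \cite[Section 3.11]{AFP}. On almost every line parallel to $\ee_i$, the restriction of $u$ is in $SBV$, has approximate derivative $\partial_iu$, and jumps exactly at the points of $J_u$. The number of these points integrates over the lines to $\int_{J_u}|\nu_u\cdot\ee_i|\,d\HH$. Hence
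\begin{equation}\label{Ay}
\int|A^y|\,dy\le n^{d-1}\Sigma(u).
\end{equation}
Also, for almost every $y$ and every $(x,i)\notin A^y$, the number $n\nabla_{(x,i)}w^y$ is the average of $\partial_iu$ over the segment. Fix $z\in C_c^\infty(Q;\RR^d)$. Jensen's inequality gives
\begin{equation}\label{err}
\int n^{-d}\sum_{(x,i)\notin A^y}\big(n\nabla_{(x,i)}w^y-z_i(x/n)\big)^2dy\le\|\nabla u-z\|_2^2+o(1).
\end{equation}

Fix $\delta>0$, take $f^k$ from \eqref{primal}, and set
\[
\psi^y(x)=b_n\Big(w^y(x)+\frac1n\sum_kz_k(x/n)f^k(\tau_x\kappa)\Big).
\]
The sum is omitted at those $x$ where some $f^k\circ\tau_x$ involves an edge of $A^y$. There are at most $C|A^y|$ such sites. For large $n$, $\psi^y(0)=0$ and $\psi^y$ depends only on $\kappa^*=(\kappa_e)_{e\in E_n\setminus A^y}$.

The pair $(\kappa^*,\phi)$ has density proportional to
\[
\exp\Big(-\frac12\sum_{e\notin A^y}\kappa_e(\nabla_e\phi)^2-\sum_{e\in A^y}V(\nabla_e\phi)\Big)
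\]
with respect to a measure that is invariant under the shift $\phi\mapsto\phi+\psi^y$. Let $H_y$ be the relative entropy of the law of $(\kappa^*,\phi+\psi^y)$ with respect to that of $(\kappa^*,\phi)$. The cross terms $\kappa_e\nabla_e\phi\nabla_e\psi^y$ are integrable, since $\EE\kappa_e(\nabla_e\phi)^2\le1$, and have mean zero by symmetry. Using $V\ge0$, \eqref{V}, \eqref{mom} and $|\psi^y|\le Cb_n$, we get
\begin{equation}\label{ent}
H_y\le\frac12\EE\sum_{e\notin A^y}\kappa_e(\nabla_e\psi^y)^2+|A^y|\big(C+V(b_n\log n)\big).
\end{equation}
For $e=(x,i)\notin A^y$,
\[
\frac n{b_n}\nabla_e\psi^y=\Big(z_i(x/n)+\sum_kz_k(x/n)D_if^k(\tau_x\kappa)\Big)+\big(n\nabla_ew^y-z_i(x/n)\big)+\epsilon_e .
\]
Here $\epsilon_e=O(1/n)$, except on at most $C|A^y|$ edges where $\epsilon_e=O(1)$. By Lemma \ref{mono}, the law of $\tau_x\kappa$ converges to $\mu$ uniformly for $x/n$ in the support of $z$, and the $\kappa_e$ are uniformly integrable with mean at most $V''(0)$. Note that $b_n^2n^{d-2}=s_n$. Combining \eqref{primal}, \eqref{hyplow} and \eqref{Ay}--\eqref{ent} with Minkowski's inequality, we obtain
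\begin{equation}\label{entlim}
\limsup_n\frac1{s_n}\int H_y\,dy\le\frac12\Big(\sqrt{a+\delta}\,\|z\|_2+\sqrt{V''(0)}\,\|\nabla u-z\|_2\Big)^2+c\,\Sigma(u).
\end{equation}

Let $\mathbb Q$ be the law of $\phi+\psi^y$, with $y$ uniform and independent. By convexity, its relative entropy $H$ with respect to \eqref{model} is at most $\int H_y\,dy$. By \eqref{mom}, $\phi(R_0,\dots,R_0)$ is tight and $\phi/b_n\to0$ in $\XX$ in probability. Also $\psi^y/b_n\to u$ in $L^1$ in mean. So $\mathbb Q(u_n\in O)\to1$. We now use the entropy inequality
\[
\log\PP(u_n\in O)\ge-\frac{H+\log2}{\mathbb Q(u_n\in O)}
\]
together with \eqref{entlim}. Letting $\delta\to0$ and $z\to\nabla u$ in $L^2$ proves \eqref{low}.

\medskip
\noindent{\bf The upper bound.}~~Let $c\in(0,\infty)$, and let $n\to\infty$ along a sequence on which \eqref{hyp} holds. We claim that, for every closed $\mathbf F\subseteq\XX$,
\begin{equation}\label{up}
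\limsup_ns_n^{-1}\log\PP(u_n\in\mathbf F)\le-\inf_{\mathbf F}I_c .
\end{equation}
Suppose that the left side is greater than $-\gamma$, where $0<\gamma<\infty$. We must find $u\in\mathbf F$ with $I_c(u)\le\gamma$.

\smallskip
\noindent{\it Step 1: choice of configurations.}~~Take $t<1$ such that the left side of \eqref{up} is greater than $-t\gamma$. By Lemma \ref{typ}(i), choose $M_0$ with $\PP(|B|>M_0n^{d-1})\le e^{-\gamma s_n}$ for large $n$. Both $B$ and $Y$ are functions of $\kappa$, and $\EE e^{tv_nY}\le1/(1-t)$ by Lemma \ref{crack}. So Lemma \ref{moreau} gives
\[
\PP\big(\mathcal M+v_nY>\gamma s_n,\ |B|\le M_0n^{d-1}\big)\le\exp\big(-t\gamma s_n+O(n^{d-1})\big).
\]
Thus, along a subsequence, the event
\begin{equation}\label{good}
u_n\in\mathbf F,\qquad|B|\le M_0n^{d-1},\qquad\mathcal M+v_nY\le\gamma s_n
\end{equation}
has probability at least $e^{-\gamma s_n}$.

By Lemma \ref{typ} and a diagonal argument, we can therefore choose deterministic configurations $(\kappa,\kappa',\phi)$ satisfying \eqref{good}, one for each $n$ in a subsequence, with the following property. Each member of a prescribed countable list of instances of \eqref{ui} and \eqref{lln} holds for all large $n$. We prescribe \eqref{ui} for all integers $K$, and \eqref{lln} for all rational $\eta$ and the countably many pairs $(\zeta,f)$ that occur in Step 3.

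Let $\psi$ be the minimizer in the definition of $\mathcal M$. Then $\|\psi/b_n-u_n\|_2^2\le2\gamma/(mn^2)\to0$. Passing to a subsequence and using \eqref{hyp}, we may assume
\begin{equation}\label{split}
\En_\kappa(\psi)/s_n\to\gamma_1,\qquad n^{1-d}Y\to\gamma_2,\qquad\gamma_1+c\gamma_2\le\gamma .
\end{equation}

\noindent{\it Step 2: compactness.}~~Fix an integer $M$ and let $w=(\psi/b_n)^{[M]}$. Put $G_e=n\nabla_ew$ for $e\in E_n\setminus B$, and $G_e=0$ for all other edges. Regard $G=(G_{(\cdot,i)})_{i\le d}$ as a vector field on $Q$. Truncation does not increase increments, so \eqref{coer} gives $n^{-d}\sum_{e\notin B}\hat\kappa_eG_e^2\le C$. By \eqref{ui}, for each $K$, all large $n$ and every set $S$ of edges,
\[
\Big(n^{-d}\sum_{e\in S}|G_e|\Big)^2\le Cn^{-d}\sum_{e\in S\setminus B}r_e\le C\big(Kn^{-d}|S|+K^{-1/2}\big).
\]
Thus the fields $G$ are uniformly integrable.

Define $\tilde w$ by multilinear interpolation of $w$ on each cell $(x+[0,1]^d)/n$ all of whose edges lie in $E_n\setminus B$. Put $\tilde w=0$ on the remaining cells, of which there are $O(n^{d-1})$. Then $\Sigma(\tilde w)=O(1)$ and $\|\tilde w-w\|_1\to0$. On an interpolated cell, $\partial_i\tilde w$ is a convex combination of the values $G_e$ on the edges parallel to $\ee_i$, and its mean is their average. So $\nabla\tilde w$ is uniformly integrable and $\nabla\tilde w-G\to0$ weakly in $L^1$.

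Apply Lemma \ref{amb} and a diagonal argument in $M$. Along a subsequence, $\psi/b_n$ converges in $\XX$ to some $u$, and for each $M$,
\begin{equation}\label{weak}
u^{[M]}\in SBV(Q),\qquad\Sigma(u^{[M]})<\infty,\qquad G\to\nabla u^{[M]}\ \text{weakly in }L^1 .
\end{equation}
Also $u_n\to u$, so $u\in\mathbf F$. By \eqref{split}, it remains to prove for each $M$ that
\begin{equation}\label{two}
\frac a2\int_Q|\nabla u^{[M]}|^2\le\gamma_1\qquad\text{and}\qquad\Sigma(u^{[M]})\le\gamma_2 .
\end{equation}

\noindent{\it Step 3: the gradient term.}~~Let $q$ belong to a fixed countable subset of $C_c^\infty(Q;\RR^d)$ that is dense in $L^2$. Let $\delta>0$ be rational, and take $\omega$ and $F$ from Lemma \ref{dual}. For $e=(x,i)$ put
\[
j_e=q_i(x/n)+\sum_{k,l}q_k(x/n)\,D_l^*F^k_{il}(\tau_x\kappa').
\]
These numbers are uniformly bounded. By \eqref{coer} and the inequality $\frac12\omega G^2\ge jG-j^2/(2\omega)$,
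\begin{equation}\label{young}
(1+C_1\delta)\frac{\En_\kappa(\psi)}{s_n}\ge n^{-d}\sum_ej_eG_e-\frac12n^{-d}\sum_{e\notin B}\frac{j_e^2}{\omega_e(\kappa)} .
\end{equation}

Sum by parts in the first term on the right and use the antisymmetry of $F$. Up to an error $O(1/n)$, the contribution of $F$ is
\[
n^{-d}\sum_{x,k}\sum_{i<l}q_k(x/n)F^k_{il}(\tau_x\kappa')\big(G_{(x+\ee_l,i)}-G_{(x,i)}-G_{(x+\ee_i,l)}+G_{(x,l)}\big).
\]
The last bracket vanishes unless the corresponding unit square has an edge in $B$. There are $O(n^{d-1})$ such squares, so the sum tends to $0$ by uniform integrability. By \eqref{weak}, $n^{-d}\sum j_eG_e\to\int q\cdot\nabla u^{[M]}$.

For the second term, note that $\omega$ is increasing in $\kappa$ and that $1/\omega_e\le r_e/\delta$. Therefore
\[
\frac1{\omega_e(\kappa)}\le\Big(\frac1{\omega_e(\kappa')}\wedge\frac K\delta\Big)+\frac{(r_e-K)^+}\delta .
\]
The product of $j_e^2$ with the first summand is a finite sum of terms $\zeta(x/n)f(\tau_x\kappa')$, with $\zeta\in C_c(Q)$ and $f\in\mathcal L$. Apply \eqref{lln} and \eqref{flux} to these terms, apply \eqref{ui} to the second summand, and let $K\to\infty$. Then \eqref{young} yields
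\[
(1+C_1\delta)\gamma_1\ge\int_Qq\cdot\nabla u^{[M]}-\frac{a^{-1}+\delta}2\int_Q|q|^2 .
\]
We may choose the countable set of test fields to be dense in $C_c(Q;\RR^d)$ for the uniform norm. The inequality then extends to all such fields, and by dominated convergence to all bounded measurable $q$. Let $\delta\to0$, take $q=a\nabla u^{[M]}\mathbf 1\{|\nabla u^{[M]}|\le k\}$, and let $k\to\infty$. This proves the first inequality in \eqref{two}.

\smallskip
\noindent{\it Step 4: the jump term.}~~Fix $\eta>0$, and let $J$ be a compact subset of $J_{u^{[M]}}$ on which the jump exceeds $2\eta$ in absolute value. Let $U$ be the open $\epsilon$-neighbourhood of $J$, with $\epsilon$ so small that $\overline U\subset Q$. Each edge corresponds to a face, of area $n^{1-d}$, between two cells of our step functions. Let $E_U$ be the set of edges whose face meets $U$. For large $n$ we have $E_U\subseteq E_n^\circ$, and so $B\cap E_U\subseteq W$. Since $J$ is compact and Lebesgue null, uniform integrability gives
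\[
\Delta(\epsilon):=\limsup_nn^{-d}\sum_{e\in E_U}|G_e|\longrightarrow0\qquad\text{as }\epsilon\to0 .
\]

For $\vartheta\in[0,1)$ put $w_\vartheta=\eta\lfloor w/\eta+\vartheta\rfloor$, so that $|w_\vartheta-w|\le\eta$. If $\vartheta$ is uniform, an edge $e\notin B$ lies in $\Gamma(w_\vartheta)$ with probability at most $|G_e|/(\eta n)$. By Markov's inequality we can choose $\vartheta=\vartheta_n$ such that
\begin{equation}\label{quant}
|\Gamma(w_\vartheta)|\le|B|+\frac3{\eta n}\sum_e|G_e|=O(n^{d-1}),\qquad
|(\Gamma(w_\vartheta)\cap E_U)\setminus B|\le\frac3{\eta n}\sum_{e\in E_U}|G_e| .
\end{equation}

Now modify $w_\vartheta$ as follows. As long as some connected component of a level set has fewer than $\ell$ vertices, give it the value of an adjacent vertex outside it. Each such move removes at least one edge from $\Gamma$ and adds none. We end with a function $w'$ such that $A=\Gamma(w')\subseteq\Gamma(w_\vartheta)$ is a cut. It differs from $w_\vartheta$ at no more than $\ell|\Gamma(w_\vartheta)|=o(n^d)$ sites.

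By Lemma \ref{amb}, along a subsequence $w'$ converges in $L^1$ to some $v\in SBV(Q)$, and $|v-u^{[M]}|\le\eta$. So $v$ has no approximate limit at any point of $J$. Hence $J\subseteq J_v$ up to an $\HH$-null set. The normals of the two rectifiable sets $J_v$ and $J_{u^{[M]}}$ agree up to sign almost everywhere on $J$. The semicontinuity in Lemma \ref{amb} and \eqref{quant} now give
\[
\int_J|\nu_{u^{[M]}}|_1\,d\HH\le\liminf_nn^{1-d}|A\cap E_U|\le\limsup_nn^{1-d}|A\cap W|+\frac{3\Delta(\epsilon)}\eta\le\gamma_2+\frac{3\Delta(\epsilon)}\eta .
\]
The last step uses $|A\cap W|\le Y+\ell^{-1/4}|A|$ and $|A|=O(n^{d-1})$. Let $\epsilon\to0$, take the supremum over $J$, and let $\eta\to0$. This proves the second inequality in \eqref{two}, and hence \eqref{up}.

\medskip
\noindent{\bf Completion of the proof.}~~We have $\log(b_n\log n)\sim\frac12\log n$. By regular variation, \eqref{hyplow} holds along all integers with $c=\underline\lambda/2^\rho$. This gives the lower bound in \eqref{inf}. Next choose $t_k\to\infty$ with $V(t_k)/g(\log t_k)\to\overline\lambda$, and let $n_k$ be the largest $n$ with $b_n\log n\le t_k$. Since $V$ is increasing, \eqref{hyplow} holds along $n_k$ with $c=\overline\lambda/2^\rho$. This gives the lower bound in \eqref{sup}.

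If $0<c<\overline\lambda/2^\rho$ and $\theta$ is close to $1$, then \eqref{hyp} holds for all large $n$. If $0<c<\underline\lambda/2^\rho$ and $\theta$ is close to $1$, then \eqref{hyp} holds eventually along $n_k=\lceil t_k^{2/\theta}\rceil$, where now $V(t_k)/g(\log t_k)\to\underline\lambda$. In both cases apply \eqref{up}. For $c_0\in(0,\infty]$ we have $I_c\uparrow I_{c_0}$ as $c\uparrow c_0$, and compactness of the sublevel sets gives $\inf_{\mathbf F}I_c\uparrow\inf_{\mathbf F}I_{c_0}$. This proves the upper bounds in \eqref{sup} and \eqref{inf}. They are trivial when the index is $0$.

Finally, let $u=\mathbf 1\{y_1>1/2\}$, so that $I_c(u)=c$. For balls shrinking to $u$, the upper limit in \eqref{sup} tends to $-\overline\lambda/2^\rho$ and the lower limit in \eqref{inf} tends to $-\underline\lambda/2^\rho$. An MDP forces these two numbers to agree, and it determines its lower semicontinuous rate function. The last two assertions of the theorem follow. \hfill$\Box$

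\section{Proofs of Theorems 2.2 and 2.3}

\begin{proof}[Proof of Theorem \ref{stretch}]
The set $\mathbf A_\delta(x)$ is closed. Let $c>0$, let $u\in\mathbf A_\delta(x)$ with $I_c(u)<\infty$, and let $M>x$. At least a proportion $1-2\delta$ of the lines parallel to $\ee_1$ meet both $\{u\le0\}$ and $\{u\ge x\}$ in sets of positive length. On almost every such line, either $u^{[M]}$ jumps or $\int|\partial_1u^{[M]}|^2\ge x^2$. By slicing,
\[
\inf_{\mathbf A_\delta(x)}I_c\ge(1-2\delta)\Big(\frac{ax^2}2\wedge c\Big).
\]
Conversely, for $\eta>0$, a function equal to $-\eta$ on the left slab and to $x+\eta$ on the right slab is an interior point of $\mathbf A_\delta(x)$. Join these two values either linearly or by a single jump across $\{y_1=1/2\}$. Letting $\eta\to0$ gives
\[
\inf_{\mathbf A_\delta(x)^\circ}I_c\le\frac{ax^2}{2(1-2\delta)}\wedge c .
\]
Both bounds are trivial for $c=0$. Apply Theorem \ref{main} and let $\delta\to0$.
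\end{proof}

\begin{proof}[Proof of Theorem \ref{clamp}]
It suffices to prove \eqref{low} and \eqref{up} for $\PP^0$ and $I_c^0$ with $0<c<\infty$. The sequences are then chosen as in Section 4.

For the lower bound, truncate $u$ and contract its extension by zero towards the centre of $Q$. Neither operation increases $I_c^0$. So we may assume that $u$ is bounded with compact support in $Q$, and then $I_c^0(u)=I_c(u)$. For large $n$, the function $\psi^y$ of Section 4 vanishes on the inner boundary $\partial\Lambda_n$.

Let $\tilde\PP$ be the law of $\phi+X$, where $\phi$ has the law \eqref{model} and $X$ is independent of it. The density of $\PP^0$ is obtained from that of $\tilde\PP$ by inserting further factors $p(\phi(x))\le1$, at most $d$ for each $x\in\partial\Lambda_n$, and normalizing. Hence
\[
\frac{d\PP^0}{d\tilde\PP}(\phi)\ge\exp\Big(-d\sum_{x\in\partial\Lambda_n}V(\phi(x))\Big).
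\]
Use as trial law that of $\phi+\psi^y+\xi$, where $\xi$ is independent and uniform on $[0,1]$. Its relative entropy with respect to $\PP^0$ is at most
\[
\int H_y\,dy+C+d\sum_{x\in\partial\Lambda_n}\EE V(\phi(x)+\xi).
\]
Both $0$ and $x$ are within bounded distance of $\Lambda_n^\circ$. So \eqref{V} and \eqref{mom} give
\[
\EE V(\phi(x)+\xi)\le C+CV(\sqrt{\log n}).
\]
Since $\underline\lambda<\infty$ and $V(t)\ge\log t$ for large $t$, we have $\rho\ge1$ and $V(\sqrt{\log n})=O(g(\log\log n))=o(h_n)$. The additional entropy is thus $o(s_n)$, and \eqref{low} follows as before.

For the upper bound, let $\Lambda'=\{-n,\dots,2n-1\}^d$. Let $G'$ be the graph obtained from $\Lambda'$ by identifying all vertices outside $\Lambda_n$. Then $\PP^0$ is the law of the field on $G'$ that vanishes at the identified vertex. Denote its conductances by $\kappa''$. By Lemma \ref{mono} there is a coupling with $\kappa\le\kappa''$, where $\kappa$ has law $\mu_{\Lambda'}$ and is conditionally independent of $\phi$ given $\kappa''$.

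Define $B$, $W$, $Y$ and $\kappa'$ from $\kappa$ on the box $\Lambda'$. Lemmas \ref{typ} and \ref{crack} hold for this box, with different constants. Define $\mathcal M$ using $\En_{\kappa''}$ and functions $\psi$ that vanish off $\Lambda_n$. Increasing a quadratic form and restricting it to a subspace can only increase its ordered eigenvalues. So Lemma \ref{moreau} holds conditionally on $(\kappa,\kappa'')$. Since $\En_\kappa\le\En_{\kappa''}$, Steps 1--4 apply on the cube $(-1,2)^d$. They produce a limit that vanishes off $Q$, whose restriction $u$ to $Q$ lies in $\mathbf F$ and satisfies $I_c^0(u)\le\gamma$.
\end{proof}

\end{document}
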